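# Guaranteed Viability under Lipschitz Control Authority Degradation

Claude

*Autonomous unpublished manuscript*

***Abstract*—** We determine which commands a degraded actuator is guaranteed to reproduce when its degradation map, with $m\ge2$ inputs, is known only through a Lipschitz constant and $n$ exact samples. We give a necessary and sufficient topological test. For box-shaped input sets, the decision problem is solvable in polynomial time for fixed $m$, and is PSPACE-complete when $m$ is part of the input. We then bound the volume of the commands whose viability remains inconclusive. For star-shaped input sets with a positive Lipschitz gauge, well-spread samples reduce this volume to $O((\log\log n/\log n)^{m/(m-1)})$. For each $n$, some map leaves a volume $\Omega((\log n)^{-m/(m-1)})$ under every choice of samples. The exponent is therefore sharp, although a $\log\log$ gap remains.

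## I. Introduction

A degraded actuator remains useful if the controller knows which commands it can still reproduce. In safety-critical operation, this knowledge must hold for every degradation that is compatible with the measurements.

El-Kebir *et al.* [1] model such faults by an unknown *control authority degradation map* (CDM) $P$ acting on the input set $U$. They reconstruct $P$ from samples, bound the pointwise error for Lipschitz CDMs, and approximate the affected inputs from inside and outside. They also define the set $P(U)$ of *viable* commands, but do not determine what the samples guarantee about it. Liu *et al.* [2] bound the number of samples needed to approximate reachable sets in Hausdorff distance. Such an approximation does not certify that any particular point is attained.

In computational topology, Franek and Krčál [3] showed that all continuous maps within a given distance of a known map have a zero precisely when an associated map into a sphere fails to extend. Franek *et al.* [4] applied this to sampled maps, obtaining bounds on the robustness of a zero that carry a discretization error. These are the closest predecessors of our test, but they do not decide whether every Lipschitz interpolant of fixed data has a zero. Jones [5] and Azzam and Schul [6] found large pieces on which a Lipschitz map is quantitatively nondegenerate. Values taken on such a piece need not survive a small perturbation of the map.

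In the present work, we ask which commands the samples guarantee to be viable. We obtain an *exact test* (Theorem 1), its *computational complexity* (Theorem 2), and the *sharp exponent of convergence* in volume (Theorem 3). In the worst case, the viable set is certified only at a logarithmic rate, although $P$ itself is recovered at the rate $n^{-1/m}$.

Our upper bound uses the selection of a good scale familiar from [5], [6]. Our lower bound adapts the dipoles of Brezis *et al.* [7] and the branched connections at the critical exponent used by Bethuel [8]. Berdnikov *et al.* [9] found related logarithmic losses for degrees of Lipschitz maps between manifolds. Measurement noise is not considered here.

## II. Preliminaries

### A. Notation

We write $\|\cdot\|$ for Euclidean and operator norms, $|A|$ for Lebesgue measure, and $A_{+t}$ for the closed $t$-fattening of $A$. The Brouwer degree is $\deg(F,\Omega,y)$, and $\operatorname{cof}$ is the cofactor matrix. Constants $c,C>0$ depend only on $m$ unless stated otherwise. Throughout, $m\ge2$ and $\gamma:=m/(m-1)$.

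We use two classical results.

* *Kirszbraun's theorem* [10]. A $1$-Lipschitz map from a subset of $\mathbb R^m$ to $\mathbb R^m$ has a $1$-Lipschitz extension to $\mathbb R^m$.
* *Hopf's theorem* (see [11, Ch. 5]). If $\Omega\subset\mathbb R^m$ is bounded, open and connected, a continuous map $\partial\Omega\to\mathbb R^m\setminus\{0\}$ of degree zero has a continuous, nowhere-zero extension to $\overline\Omega$.

### B. Problem Formulation

Consider the degraded system
$$\dot x=f(x)+g(x)Pu,\qquad u\in U,$$
where $U\subset\mathbb R^m$ is compact. As in [1], $f$ and $g$ are known, and $g(x)$ is injective with closed range. Each observation of state, velocity and input thus yields a sample $(u_i,v_i)$ with $v_i=g^\dagger(x)(\dot x-f(x))=Pu_i$.

We assume only that a Lipschitz constant of $P$ is known, and rescale the outputs so that it equals $1$. Given $n\ge1$ samples, let $\mathcal P$ be the convex set of $1$-Lipschitz maps $\mathbb R^m\to\mathbb R^m$ that interpolate them. By Kirszbraun's theorem, their restrictions to $U$ are exactly the compatible CDMs. The best guaranteed approximations of the viable set are therefore
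$$V_{\rm inner}:=\bigcap_{Q\in\mathcal P}Q(U),\qquad V_{\rm outer}:=\bigcup_{Q\in\mathcal P}Q(U).$$

**Problem 1** (Guaranteed Viability). Characterize $V_{\rm inner}$, determine the complexity of deciding membership in it, and bound the volume of the *inconclusive set* $V_{\rm outer}\setminus V_{\rm inner}$.

## III. Certifiability of Viable Commands

Fix a command $v$. Let $B_i$ be the closed ball with center $u_i$ and radius $\|v_i-v\|$, and let $W:=\bigcup_iB_i$. If $Q$ is $1$-Lipschitz, $Qu_i=v_i$ and $u\in B_i$, then $\|Qu-v_i\|\le\|v_i-v\|$. Equivalently,
$$2\langle Qu-v,\,v_i-v\rangle\ge\|Qu-v\|^2.\tag{1}$$

**Definition 1** (Escape Field). An *escape field* for $v$ is a continuous map $H:U\to\mathbb R^m\setminus\{0\}$ such that
$$\langle H(u),\,v_i-v\rangle>0\quad\text{for all $i$ and all }u\in B_i\cap U.\tag{2}$$

An escape field need not be Lipschitz or interpolate the data. Nevertheless, it can be converted into a compatible CDM with no loss in the Lipschitz constant.

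**Theorem 1** (Exact Viability Test). *For every compact $U$, a command $v$ lies in $V_{\rm inner}$ if and only if it has no escape field.*

*Proof.* Translate the outputs so that $v=0$. If $Q\in\mathcal P$ omits $0$ on $U$, then $Q$ is an escape field by (1).

Conversely, let $H$ be an escape field. By uniform approximation, we may assume that $H$ is defined and Lipschitz on $\mathbb R^m$.

For each $z\in W\cap U$, some $Q\in\mathcal P$ has $Qz\ne0$. Indeed, if $z$ is interior to some $B_i$, every $Q$ does. Otherwise, (2) gives $\|tH(z)-v_i\|\le\|z-u_i\|$ for all $i$ and small $t>0$, and Kirszbraun's theorem gives $Q$ with $Qz=tH(z)$. By compactness and (1), an average $Q_1\in\mathcal P$ of finitely many such maps satisfies (2).

Choose $\eta>0$ such that $\langle Q_1,v_i\rangle$ and $\langle H,v_i\rangle$ are positive on $U\cap(B_i)_{+\eta}$ for all $i$. Put
$$\chi:=\min\{1,d(\cdot,W)/\eta\},\qquad H_1:=(1-\chi)Q_1+\chi H.$$
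Then $H_1$ is a Lipschitz escape field that equals $Q_1$ on $W$.

The samples together with all pairs $(u,0)$, $u\notin W$, form a $1$-Lipschitz map. Hence some $Q_0\in\mathcal P$ vanishes off $W$. Set
$$Q:=(1-t)Q_0+tH_1,\qquad 0<t<1,\quad t\operatorname{Lip}(H_1)\le1.$$
On $W$, this is a convex combination of members of $\mathcal P$. Off $W$, it equals $tH_1$. Every segment is divided by $W$ into finitely many intervals, so $Q\in\mathcal P$. Finally, $\langle Q,v_i\rangle>0$ on $B_i\cap U$, and $Q=tH_1\neq0$ on $U\setminus W$. ∎

For convex $U$ the test is finite. Let $\mathcal K$ be the simplicial complex of nonempty index sets $I$ with $U\cap\bigcap_{i\in I}B_i\ne\emptyset$. Let $\pi$ be the map that is affine on each simplex and sends vertex $i$ to $v_i$.

**Corollary 1.** *If $U$ is convex, then $v\in V_{\rm inner}$ if and only if either $v\in\pi(\mathcal K)$, or the image of some $(m-1)$-cycle of $\mathcal K$ has nonzero winding number about $v$.*

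*Proof.* If $v\in\pi(\mathcal K)$, then (2) is infeasible at a common point of the corresponding balls. Assume therefore that $v\notin\pi(\mathcal K)$.

Let $O_i$ be the open $\eta$-neighborhood of $B_i\cap U$, and let $O:=\bigcup_iO_i$. For small $\eta$, both the $O_i$ and their closures have nerve $\mathcal K$. By the nerve theorem [12, §4.G], a subordinate partition of unity defines a homotopy equivalence $\varphi:O\to\mathcal K$.

Near each point of $O$, separation gives a constant vector having positive inner product with all the relevant $v_i-v$. Patching these gives a continuous $H_0$ with $\langle H_0,v_i-v\rangle>0$ on every $O_i$. Any field with this property has positive inner product with $\pi\varphi-v$, so the two are homotopic in $\mathbb R^m\setminus\{0\}$.

If an escape field exists, compose it with the projection onto $U$. For small $\eta$, the result can serve as $H_0$. It is nowhere zero on $\mathbb R^m$, so all winding numbers vanish.

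Conversely, suppose that they all vanish. Take a finite union $M$ of grid cubes with $W\cap U\subseteq M\subset O$, and a large open cube containing $M$. Prescribe $H_0$ on $M$ and a nonzero constant on the boundary of the large cube. These data have degree zero on every component of the remaining region, so Hopf's theorem produces an escape field. ∎

We now show that few samples can encode an exponentially large graph. A *pattern* is a vector $\sigma\in\{0,\pm1\}^m$ having both zero and nonzero entries. It *cuts* an edge of the cube $\{\pm1\}^m$ if both ends agree with $\sigma$ on its support. A set of vertices is *balanced* if the products $\prod_jx_j$ sum to zero over it.

**Lemma 1.** *Given a list of patterns, one can compute in polynomial time a box $U$ and rational $1$-Lipschitz samples such that $0\notin V_{\rm inner}$ if and only if every component of the graph of uncut edges is balanced.*

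*Proof.* Let $F(u):=(|u_j|-1)_{j=1}^m$, which is $1$-Lipschitz. Put $\eta:=1/(28m)$, $T:=4m/\eta$ and $\theta:=1-3/(4m)$, so that $m-\frac32<\theta^2m<m-1$. Take $U=[-T,T]^m$ and the samples
$$(\sigma,F(\sigma))\ \text{ for each pattern},\qquad(0,-\theta\mathbf 1),\qquad(\pm Te_j,\,(T-1-2\eta)e_j)\ \text{ for each }j.$$
We call the last ones *far*.

*Compatibility.* Pairs of pattern samples and pairs of far samples are clearly $1$-Lipschitz. Next,
$$\|F(\sigma)+\theta\mathbf 1\|^2=\sum_j\Big(|\sigma_j|-\frac3{4m}\Big)^2\le\|\sigma\|^2.$$
A sample $(u,y)$ that is not far has $y\in[-1,0]^m$ and $y_j\ge|u_j|-1$. Therefore
$$\|(T-1-2\eta)e_j-y\|^2\le(T-2\eta-|u_j|)^2+m\le(T-|u_j|)^2\le\|\pm Te_j-u\|^2.$$

*A reference field.* The map $F_\eta:=F-\eta\mathbf 1$ satisfies (2). On pattern balls this follows from (1), since their values are nonzero and nonpositive. On the central ball, apply (1) to the sample $(0,F(0))$, whose ball is larger. On far balls, $|u_j|\ge1+2\eta$. The zeros of $F_\eta$ are the points $(1+\eta)x$ with $x\in\{\pm1\}^m$, and their local degrees are $\prod_jx_j$.

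*The uncovered region.* The far balls cover the boundary of $[-1-3\eta,1+3\eta]^m$, because $(T-1-3\eta)^2+4m\le(T-1-2\eta)^2$. The part $Z$ of this cube outside $W$ is thus open.

Every uncut edge, scaled by $1+\eta$, lies in $Z$. It clearly misses the far and central balls. A pattern $\sigma$ with $k$ zeros has a ball of squared radius $k$. If the direction of the edge is in the support of $\sigma$, its squared distance from $\sigma$ is at least $k(1+\eta)^2$. Otherwise some sign disagrees, and the squared distance is at least $(k-1)+4$.

Conversely, let $z\in Z$ have $z_l=0$. Since $z$ is outside the central ball, $\sum_{j\ne l}(1-z_j^2)<\frac12$. Each term is at least $-1/(4m)$, so $\sum_{j\ne l}|1-z_j^2|<1$. Hence no other coordinate vanishes, and the signs of $z$ specify an edge. If a pattern $\sigma$ with $k$ zeros cut this edge, then
$$\|z-\sigma\|^2-k\le\sum_{j\ne l}|1-z_j^2|-1<0,$$
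contradicting $z\notin W$. A path in $Z$ can therefore change orthants only as permitted by uncut edges. Thus two zeros of $F_\eta$ lie in the same component of $Z$ exactly when they are connected in the graph.

By (2), any escape field is linearly homotopic to $F_\eta$, without zeros, on the boundary of each component of $Z$. This forces balance. If all graph components are balanced, Hopf's theorem removes the zeros of $F_\eta$ inside $Z$ and gives an escape field. ∎

**Theorem 2** (Complexity of Guaranteed Viability). *Given a rational box $U$, rational $1$-Lipschitz samples and a rational command $v$, deciding whether $v\in V_{\rm inner}$ is PSPACE-complete. For each fixed $m$, it takes polynomial time.*

*Proof.* *Upper bounds.* By Carathéodory's theorem, Corollary 1 involves only simplices with at most $m+1$ vertices. Membership of a simplex in $\mathcal K$ is an existential sentence over the reals. It is decidable in polynomial space [13], and in polynomial time for fixed $m$. Enumeration and linear programming then decide whether $v\in\pi(\mathcal K)$.

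If $v\notin\pi(\mathcal K)$, choose $d=(1,t,\dots,t^{m-1})$ outside every proper subspace spanned by vectors $v_i-v$. By Cauchy's root bound, any sufficiently large $t$ of polynomial bit length works. For an oriented $(m-1)$-simplex $I$, let $\omega(I)$ be the sign of $\det(v_i-v)_{i\in I}$ if the cone of these vectors contains $d$, and zero otherwise. On cycles, $\omega$ is the winding number.

A winding cycle thus exists exactly when appending the row $\omega$ increases the rank of the boundary matrix. This matrix has at most $\min\{2^n,n^m\}$ rows and columns, and its entries are computable in polynomial space. Rank over $\mathbb Q$ is computable in uniform NC [14], hence in space polylogarithmic in the matrix size. Both upper bounds follow.

*Hardness.* Given a 3-CNF formula $\phi$ and solutions $s,t$, it is PSPACE-complete to decide whether single-variable flips connect $s$ to $t$ through solutions [15].

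Add two variables. According as they equal $00$, $10$, $11$ or $01$, require respectively that $\phi(x)$ hold, that $x=s$, that $x$ lie on the path from $s$ to $t$ which flips the differing variables in order, or that $x=t$. This is a 5-CNF condition. After deleting the edge between $(s,00)$ and $(s,10)$, its ends remain connected exactly when $s$ and $t$ were connected.

Next duplicate each variable and add clauses equating the copies. Call the solutions *valid*, and let $\mathcal G$ be the graph of cube edges with at least one valid end. Each edge of the previous solution graph becomes two paths of length two. For the distinguished edge, call the ends $a,b$ and the midpoints $w,w'$. The midpoints have no other neighbors in $\mathcal G$. Moreover, $a$ and $b$ are connected in $\mathcal G-\{w,w'\}$ exactly when $s$ and $t$ are connected.

Call a partial assignment $\tau$ of at most ten variables *dead* if there is an unassigned variable both of whose values, added to $\tau$, falsify a clause. No completion of a dead assignment is valid. An edge with two invalid ends extends a dead assignment: choose a violated clause at each end, and restrict to their variables other than the flipped one.

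Add one more coordinate, and use the patterns $(\tau,+)$ and $(\tau,-)$ for the polynomially many dead $\tau$. The uncut graph consists of two copies of $\mathcal G$, with corresponding vertices joined.

A pattern with one zero cuts exactly one edge. Use such patterns to cut the four edges from $(w',\pm)$ to copies of $a$ and $b$, as well as
$$(w,+)(w,-),\qquad(w,+)(b,+),\qquad(w,-)(a,-).$$
Every vertex except $(w,\pm)$ is still joined to its copy, which has opposite parity. The vertices $(w,+)$ and $(w,-)$ are leaves attached to $(a,+)$ and $(b,-)$. Hence all components are balanced exactly when $s$ and $t$ are connected. Lemma 1 and closure of PSPACE under complement complete the proof. ∎

## IV. Convergence of the Inner- and Outer-Approximations

We now restrict attention to star-shaped input sets, as in [1].

**Assumption 1.** $U=\{\varsigma+tl:\|l\|=1,\ 0\le t\le\varrho(l)\}$, where $\varrho$ is positive and Lipschitz.

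**Theorem 3** (Volume of the Inconclusive Set). *Under Assumption 1, there are $c_U,C_U>0$, depending only on $U$, such that:*

*i. For every $1$-Lipschitz CDM, if the $\epsilon$-balls about the sampled inputs cover $U$ and $\epsilon\le1/64$, then*
$$|V_{\rm outer}\setminus V_{\rm inner}|\le C_U\left(\frac{\log\log(1/\epsilon)}{\log(1/\epsilon)}\right)^{\gamma}.$$

*ii. For every $n\ge2$, there is a $\frac12$-Lipschitz CDM $P$ such that every choice of $n$ sampled inputs gives*
$$|P(U)\setminus V_{\rm inner}|\ge c_U(\log n)^{-\gamma}.$$

*Remark 1.* In part i, $n$ samples achieve $\epsilon=O(n^{-1/m})$. In part ii, the map is chosen before the samples, so adaptive or randomized probing does not help.

### A. Upper Bound

Let $P:\mathbb R^m\to\mathbb R^m$ be $1$-Lipschitz. Call $y$ *$\epsilon$-fragile* on a cube $q$ if $d(y,P(q))\le\epsilon$, and $\deg(P,B,y)=0$ for every rectangular box $B\subseteq q$, of any orientation, with $d(y,P(\partial B))>\epsilon$. The fragile values form a compact set.

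Let $a(k)$ be the supremum over $P$ of the volume of the $2^{-k}$-fragile values on $\mathbb I:=[0,1]^m$. This function is finite and nonincreasing.

**Proposition 1.** *For $k\ge2$, $a(k)\le C(\log k/k)^\gamma$.*

We need two lemmas. The first uses the log-determinant barrier of [16] to control a random matrix on the scale of its individual singular values.

**Lemma 2.** *For $0<\delta\le1$, there is a continuous convex function $\Phi:\{\|F\|\le1\}\to[0,C]$ on $m\times m$ matrices with the following property. Let $F$ be a random matrix in this set with mean $A$, and suppose that $\mathbb E\Phi(F)-\Phi(A)\le\kappa^2\delta$, where $0<\kappa\le1/10$. Choose orthonormal bases in which $A=\operatorname{diag}(s_i)$ with $s_1\ge\dots\ge s_m\ge0$, and put $b_i:=s_i+\delta$. Then*
$$\mathbb E|F_{ij}-A_{ij}|\le C\kappa\sqrt{b_ib_j},\qquad\mathbb E\|\operatorname{cof}F\|\le s_1\cdots s_{m-1}+\kappa^2\delta.\tag{3}$$

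*Proof.* Take $\Phi=\Phi_1+\Phi_2$, where
$$\Phi_1(F):=\sup_{\|Y\|<1}\big[\langle Y,F\rangle+\delta\log\det(I-Y^{\mathsf T}Y)\big],\qquad\Phi_2(F):=\|\operatorname{cof}F\|+C\langle F,F\rangle.$$
Both are invariant under orthogonal changes of bases. The first is convex with values in $[0,m]$. The second is convex for large $C$, since $\|\operatorname{cof}F\|$ is a supremum of polynomials with uniformly bounded Hessians. Each therefore has Jensen gap at most $\kappa^2\delta$. For $\Phi_2$, this gives the second inequality.

By von Neumann's trace inequality, the supremum defining $\Phi_1(A)$ is attained at $Y_0=\operatorname{diag}(y_i)$, where $s_i=2\delta y_i/(1-y_i^2)$. Note that $\delta/(1-y_i^2)=\delta+y_is_i/2\le b_i$.

Change the $(i,j)$ entry of $Y_0$ by $\pm h$, where $h:=\kappa\sqrt{(1-y_i^2)(1-y_j^2)}$. The determinant is multiplied by $1-\kappa^2$ if $i\ne j$, and by $1\mp2y_i\kappa-\kappa^2(1-y_i^2)$ if $i=j$. It stays positive along the perturbation, so the norm stays below $1$. In both cases, choosing the better sign gives
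$$\Phi_1(F)\ge\Phi_1(A)+\langle Y_0,F-A\rangle+h|F_{ij}-A_{ij}|-C\kappa^2\delta.$$
Take expectations and use $\kappa\delta/h\le\sqrt{b_ib_j}$. ∎

The second lemma produces a nonzero degree from control of only $m-1$ components. Let $\Pi$ be the projection onto the first $m-1$ coordinates.

**Lemma 3.** *There are $\eta,c>0$ with the following property. Let $G=(g,w):\mathbb I\to\mathbb R^{m-1}\times\mathbb R$ be $C^1$, and let $\xi_k$ be the minor of $Dg$ omitting column $k$. Suppose that*
$$\int_{\mathbb I}\big(\|Dg-\Pi\|+\|\xi-e_m\|\big)\le\eta.$$
*Then, for every measurable $S\subseteq\mathbb I$ with $|S|\ge1/500$, there are a box $B\subseteq\mathbb I$ and $S'\subseteq S$ with $|S'|\ge c$ such that each $x\in S'$ satisfies $Gx\in G(\partial B)$ or $\deg(G,B,Gx)=\pm1$.*

*Proof.* Here $o(1)$ refers to $\eta\to0$. Let $M$ be the maximal function of $\|Dg-\Pi\|\mathbf 1_{\mathbb I}$, and let $\Omega:=\{x\in\mathbb I:M(x)\le\sqrt\eta\}$. The weak maximal inequality gives $|\mathbb I\setminus\Omega|=o(1)$. We also have the standard pointwise estimate (see [17])
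$$\|g(x)-g(x')-\Pi(x-x')\|\le C\,(M(x)+M(x'))\,\|x-x'\|.$$
After translating $g$, the map $\Psi(x):=(g(x),x_m)$ is therefore injective on $\Omega$, moves its points by $o(1)$, and has Jacobian $\xi_m=1+o(1)$ there. By the area formula, $|\Psi(\mathbb I\setminus\Omega)|\le\int_{\mathbb I\setminus\Omega}|\xi_m|=o(1)$.

For each $k<m$, choose a slice $x_k=\text{const}$ within $\sqrt\eta$ of each of the two corresponding faces, on which $\int|\xi_k|\le\sqrt\eta$. These slices bound a box $B'\times[0,1]$. By the area formula, $N:=g(\partial B'\times[0,1])$ has $(m-1)$-dimensional measure $o(1)$. Hence
$$\Sigma:=\Psi\big(S\cap\Omega\cap(B'\times[0,1])\big)\setminus\big(\Psi(\mathbb I\setminus\Omega)\cup(N\times[0,1])\big)$$
has measure at least $1/1000$ and lies in $[-1,2]^{m-1}\times[0,1]$. Each $(z,h)\in\Sigma$ has exactly one preimage under $\Psi$. Let $\tilde w(z,h)$ be the value of $w$ there.

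By Hölder's inequality, the quadruples $(z,h,h_1,h_2)$ with $(z,h),(z,h_1),(z,h_2)\in\Sigma$ have measure at least $c$. By symmetry, $\tilde w(z,h)$ lies weakly between the other two values for at least a third of them. Fix $h_1<h_2$ for which the corresponding pairs $(z,h)$ have measure at least $c/3$. Let $S'$ be their preimage, and put $B:=B'\times[h_1,h_2]$.

For such $z$, exactly two points of $\partial B$ are mapped to the line $\{z\}\times\mathbb R$. They are interior to the two horizontal faces, and both crossings are transversal. The degree is thus $\pm1$ strictly between the crossings, which proves the claim. ∎

*Proof of Proposition 1.* It suffices to show, for large $K$, that
$$a(4K)>a(K)/32\quad\Longrightarrow\quad a(K)\le C(\log K/K)^\gamma.\tag{4}$$
Indeed, $4^\gamma\le16$, so induction along powers of $4$ and monotonicity then give the result.

Put $\alpha:=a(K)$ and $\epsilon:=2^{-4K}$. Take $P$ whose set $E$ of $\epsilon$-fragile values on $\mathbb I$ has $|E|>\alpha/32$.

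*Step 1: locating the fragile values.* Divide $\mathbb I$ into cubes $q$ of side $2^{-3K}$, and partition $E$ into measurable sets $E_q\subseteq P(q)_{+\epsilon}$. The points of $E_q$ are fragile on $q$, so scaling gives $|E_q|\le\alpha|q|$. The union $S$ of the cubes with $|E_q|\ge\alpha|q|/64$ therefore has $|S|\ge1/64$.

Every point of $E_q$ is within $r_0:=(\sqrt m+1)2^{-3K}$ of every point of $P(q)$. Consequently, if $\|G-P\|_\infty\le t$ and $t\ge r_0$, then for $x\in S$ and compact $Z$,
$$d(Gx,E)\le2t,\qquad|S\cap G^{-1}(Z)|\le64\,|Z_{+2t}|/\alpha.\tag{5}$$

*Step 2: choosing a scale.* Put $r_j:=K^{(m+3)j}r_0$, and let $J$ be maximal with $r_J\le2^{-K}$. Then $J\ge cK/\log K$. Starting from $G_{-1}:=P$, let $G_j$ be the average of $G_{j-1}$ over balls of radius $r_j$. For $j\ge0$, the map $G_j$ is $C^1$, is $1$-Lipschitz, and is within $2r_j$ of $P$.

For $\Phi$ as in Lemma 2, let $\Gamma_j(x)\ge0$ be the average of $\Phi(DG_{j-1})$ over the $r_j$-ball about $x$, minus $\Phi(DG_j(x))$. Then
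$$\int_{\mathbb I}\Gamma_j\le\int_{\mathbb I}\Phi(DG_{j-1})-\int_{\mathbb I}\Phi(DG_j)+Cr_j.$$
Summation gives $j\in\{1,\dots,J\}$ with $\int_{\mathbb I}\Gamma_j\le C/J$.

Consider the $r_j$-balls contained in $\mathbb I$ in which $S$ has density at least $1/200$. By Fubini's theorem, their centers have measure at least $1/200$ for large $K$. One such ball $D$ thus has Jensen gap at most $C_1\log K/K$, where $C_1\ge1$ is independent of $\delta$.

Let $\kappa$ be a small constant, fixed in Step 4, and use $\delta:=C_1\log K/(\kappa^2K)$. Write $G:=G_{j-1}$, $r:=r_j$ and $t:=2r/K^{m+3}$. Then (5) holds, and (3) holds for $DG$ at a uniform point of $D$. We work in the bases of Lemma 2 and put $\rho:=s_1\cdots s_{m-1}$.

Choose $c_1>0$ so that, in any grid of boxes with sides at most $c_1r$, the boxes inside $D$ cover all but $1/1000$ of it. Those in which $S$ has density at least $1/500$ then cover at least $1/500$ of $D$. For any given nonnegative function, one of them has average at most $500$ times the average over $D$. We call such a box a *good tile*, and put $\ell:=c_1\sqrt\delta\,r$.

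*Step 3: the case $\rho\le\delta/\kappa$.* Use sides $\ell/\sqrt{b_j}$, and take a good tile $T$ for the function $\sum_{i,j}|\partial_jG_i|/\sqrt{b_ib_j}$. By (3) and the $L^1$ Poincaré inequality, $G_i$ deviates from its mean on $T$ by at most $C\ell\sqrt{b_i}$ on average.

All but $1/1000$ of $T$ is therefore mapped into a box $Z$ with sides $C\ell\sqrt{b_i}$. These sides exceed $t$ for large $K$, so $|Z_{+2t}|\le Cb_1\cdots b_m|T|$. Now (5) gives
$$\alpha\le Cb_1\cdots b_m\le C(b_1\cdots b_{m-1})^\gamma\le C(\rho+\delta)^\gamma\le C(\delta/\kappa)^\gamma.$$

*Step 4: the case $\rho>\delta/\kappa$.* Here $s_i\ge\rho>\delta$, and so $b_i\le2s_i$, for $i<m$. Let $o(1)$ refer to $\kappa\to0$. By (3), the matrix $N:=(\partial_jG_i/\sqrt{s_is_j})_{i,j<m}$ satisfies $\mathbb E\|N-I\|\le C\kappa$.

Let $\rho\zeta_k$ be the minor of $DG$ omitting row $m$ and column $k$. Then $\zeta_m=\det N$, and (3) gives $\mathbb E\|\zeta\|\le1+\kappa$. The event $\|N-I\|\le\sqrt\kappa$ has probability $1-o(1)$, and $\zeta_m=1+o(1)$ on it. Hence the integral of $\|\zeta\|$ off this event and the integral of $\|\zeta\|-\zeta_m$ on it are both $o(1)$. Since $\zeta_k^2\le2\|\zeta\|(\|\zeta\|-\zeta_m)$ for $k<m$, Cauchy–Schwarz gives $\mathbb E\|\zeta-e_m\|=o(1)$.

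Use tiles with sides $\ell/\sqrt{s_j}$ for $j<m$, and last side $\ell$. Parametrize each tile by $\mathbb I$, and put $g_i:=G_i/(\ell\sqrt{s_i})$ for $i<m$. In these coordinates, the first $m-1$ columns of $Dg$ form $N$. The entries of the last column are $\partial_mG_i/\sqrt{s_i}$, whose absolute values have mean at most $C\kappa$ over $D$. The minors are $\xi_m=\zeta_m$ and $\xi_k=\sqrt{s_k}\,\zeta_k$ for $k<m$.

We can thus fix $\kappa$, depending only on $m$, so that $(g,G_m)$ satisfies the hypotheses of Lemma 3 on a good tile $T$. We obtain a box $B\subseteq T$ and a set $S'\subseteq S$ with $|S'|\ge c|T|\ge c\,\delta^{m/2}r^m$.

Suppose that $x\in S'$ and $d(Gx,G(\partial B))>4t$. Choose $y\in E$ within $2t$ of $Gx$. Homotopy invariance gives $\deg(P,B,y)=\pm1$, while $d(y,P(\partial B))>t\ge\epsilon$. This contradicts fragility.

Hence $G(S')\subseteq Z:=G(\partial B)_{+4t}$. Since $\partial B$ is covered by $C(r/t)^{m-1}$ balls of radius $t$, we have $|Z_{+2t}|\le Ctr^{m-1}$. By (5) and $\delta\ge1/K$,
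$$\alpha\le C\delta^{-m/2}\,t/r\le CK^{-3}.$$
Both cases give (4). ∎

*Proof of Theorem 3.i.* Every $Q\in\mathcal P$ is within $2\epsilon$ of $P$ on $U$. An inconclusive $y$ is thus within $2\epsilon$ of $Pu$ for some $u\in U$. Let $q$ be a cube containing $u$ in a fixed grid of side $\sqrt\epsilon$.

If $q\subseteq U$, then $y$ is $2\epsilon$-fragile on $q$. Otherwise, homotopy invariance of the degree would force every $Q\in\mathcal P$ to attain $y$. Such $y$ have total volume at most $|U|\,a(k)$, where $k=\lfloor\log_2(1/(2\sqrt\epsilon))\rfloor$.

The remaining cubes meet $\partial U$, which is a Lipschitz image of a sphere. There are at most $C_U\epsilon^{-(m-1)/2}$ of them, and each contributes volume at most $C\epsilon^{m/2}$. Proposition 1 completes the proof. ∎

### B. Lower Bound

We modify the identity along a tree of thin tubes, so that most values acquire nearby additional preimages that cancel their degree.

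Put $\mu:=2^{-1/m}$ and $R:=\prod_{i=1}^m[-\mu^{i-1},\mu^{i-1}]$. The similarities
$$S_\pm(x):=\big(\pm(\tfrac12+\mu x_m),\ \mu x_1,\dots,\mu x_{m-1}\big)$$
map $R$ onto its two halves. For a word $w$ in $\{+,-\}$, define $S_{w\pm}:=S_w\circ S_\pm$, $R_w:=S_wR$ and $r_w:=\mu^{|w|}$, where $|w|$ is the length of $w$.

**Proposition 2.** *For every $K\ge1$, there are a $CK^{1/(m-1)}$-Lipschitz map $P_0:R\to R$ and a set $E\subset R$ with $|E|\ge\frac34|R|$ such that the following holds. Each $y\in E$ satisfies $P_0y=y$, all its preimages are interior to one box $R_w$ with $|w|=K$, and $\deg(P_0,R_w,y)=0$.*

*Proof.* Distances in this proof are in the maximum norm. Let $\sigma:=cK^{-1/(m-1)}\le1/100$, and let $p:=-\mu^{m-1}e_m$, so that $S_\pm p=0$. Define the segments $I_w:=S_w[p,0]$ and the tubes $N_w:=(I_w)_{+2\sigma r_w}$.

*Step 1: the tree.* Start from the empty word. Declare $w$ a leaf if $|w|=K$, or if $R_w$ meets $N_z$ for some word $z$ with $|z|\le K$ and $r_w\le16\sigma r_z$. Otherwise, give $w$ both children.

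Tubes of distinct nodes are disjoint unless the nodes are siblings or parent and child. To see this, take any other pair $z,w$ with $|z|\le|w|$, and let $w'$ be the parent of $w$. Either $R_z$ and $R_{w'}$ have disjoint interiors, or $z$ is a proper ancestor of $w'$. Since $I_z$ lies in the hyperplane bisecting $R_z$, it misses the interior of $R_{w'}$ in both cases.

The segment $I_w$ is at distance $r_{w'}/2$ from $\partial R_{w'}$. If $r_{w'}>16\sigma r_z$, this separates the tubes. Otherwise, $N_z$ misses $R_{w'}\supset N_w$, because $w'$ is not a leaf.

The tubes of a node $w$ and of its children overlap only inside $S_w[-2\sigma,2\sigma]^m$.

*Step 2: collapsing the tubes.* Let $\theta(x)$ equal $p$ for $x_m\le-3\sigma$, equal $0$ for $x_m\ge-2\sigma$, and be affine in between. The maps $\theta_w:=S_w\theta S_w^{-1}$ on the tubes agree on overlaps, where they equal the center of the parent box. Define
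$$\chi(x):=\max_w\ \min\Big\{1,\ \Big(2-\frac{d(x,I_w)}{\sigma r_w}\Big)_+\Big\},$$
with the maximum over the nodes. Put $\Theta(x):=x+\chi(x)(\theta_w(x)-x)$ on $N_w$, and $\Theta(x):=x$ off the tubes.

By convexity, $\Theta(N_w)\subseteq N_w$ and $\Theta(R)\subseteq R$. Where $w$ attains the maximum, the slope of $\chi$ is at most $C/(\sigma r_w)$, and $\|\theta_w(x)-x\|\le Cr_w$ on $N_w$. Thus $\Theta$ is $C/\sigma$-Lipschitz.

*Step 3: modifying the cores.* Let
$$V:=[-\sigma,\sigma]^{m-1}\times[-\mu^{m-1}+\sigma/\mu,\ \sigma],\qquad V_w:=S_wV.$$
On $V_w$ we have $\Theta=\theta_w$. The bottom faces of $V_\pm$ lie in the faces $x_1=\pm\sigma$ of $V$. Apart from such parent–child contacts, the cores $V_w$ are disjoint.

Fix a piecewise linear map $b:[-1,1]^{m-1}\to\partial R$ that sends the boundary to $p$. Choose it with winding number $-1$ about the interior of $R$, with its domain oriented as the bottom face of $V$. Prescribe the following continuous data on $\partial V$:

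* on the bottom face, $b(x_1/\sigma,\dots,x_{m-1}/\sigma)$;
* for a node with children, the conjugates of this map by $S_\pm$ on the bottom faces of $V_\pm$;
* everywhere else, $\theta$.

On $x_m\le-3\sigma$, extend these data independently of $x_m$. What remains is the fixed box $[-1,1]^{m-1}\times[-3,1]$ scaled by $\sigma$, and its rescaled boundary data do not depend on $\sigma$. For a leaf, fix any Lipschitz extension into the convex set $R$.

For a node with children, the data lie in $X:=\partial R_+\cup\partial R_-$, which is homotopy equivalent to a wedge of two $(m-1)$-spheres. We claim that they are null-homotopic in $X$. About the center of either half, the bottom face contributes winding number $-1$. The face shared with the corresponding child contributes $+1$, since conjugation preserves winding numbers and the two cores orient this face oppositely. For $m\ge3$, Hurewicz's theorem proves the claim.

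For $m=2$, let $l_\pm$ be the counterclockwise loops about $R_\pm$, based on their common side. Traversing the bottom, right and left sides in turn gives $(l_-^{-1}l_+^{-1})\,l_+\,l_-=1$, as required. In all dimensions, we can therefore fix a piecewise linear extension into $X$.

Define $P_0$ on each $V_w$ by conjugating the appropriate extension by $S_w$, and let $P_0:=\Theta$ elsewhere. At the root, prolong the core and its $x_m$-independent map down to $\partial R$. The pieces agree on common faces, and only two fixed extensions were used. Hence $P_0$ is $C/\sigma$-Lipschitz.

*Step 4: the values.* Obtain $E$ from $R$ by deleting $\partial R_z$ and $(I_z)_{+34\sigma r_z}$ for all words with $|z|\le K$. The deleted volume is at most
$$\sum_{k=0}^K2^k\,C\sigma^{m-1}\mu^{km}=C(K+1)\sigma^{m-1},$$
which is at most $|R|/4$ for small $c$. All tubes, and all boxes of leaves of length less than $K$, have been deleted. Each $y\in E$ is thus interior to the box of a leaf $w$ with $|w|=K$, and $P_0$ is the identity near $y$.

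Outside the cores, tubes map into tubes. Cores of internal nodes map into box boundaries, and cores of leaves map into their own boxes. All other preimages of $y$ therefore lie in $V_w\subset\operatorname{int}R_w$. The boundary data give $\deg(P_0,V_w,y)=-1$, so $\deg(P_0,R_w,y)=1-1=0$. ∎

*Proof of Theorem 3.ii.* After translating, and scaling inputs and outputs by the same factor, assume that $R\subseteq U$. Let $d$ be the Euclidean diameter of the boxes of level $K$. Any point is within $d$ of at most $C_2$ of these boxes, where $C_2$ depends only on $m$. Take the least $K$ with $2^K\ge4C_2n$.

Let $P:=\beta P_0\circ\operatorname{proj}_R$, where $\beta=cK^{-1/(m-1)}$ is chosen so that $P$ is $\frac12$-Lipschitz. For any $n$ inputs, the boxes within $d$ of a sample occupy at most a quarter of $R$. Let $y\in E$ lie in another box $R_w$. For $z\in R_w$ and every $i$,
$$\|v_i-\beta y\|=\|Pu_i-Py\|\le\tfrac12(\|u_i-z\|+d)<\|u_i-z\|.$$
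Thus $R_w$ misses all the balls $B_i$ of the command $\beta y$.

All zeros of $P-\beta y$ are interior to $R_w$, and their total degree is zero. Hopf's theorem removes them without changing the map outside $R_w$. By (1), the result is an escape field, so Theorem 1 gives $\beta y\in P(U)\setminus V_{\rm inner}$. These commands have volume at least $\beta^m|R|/2\ge c(\log n)^{-\gamma}$. ∎

## V. Application

The electrosurgical model of [1] has two inputs, associated with power and needle depth, and a rectangular input set. In its control-affine form, $g$ is injective, so our results apply with $m=2$ to any Lipschitz CDM acting on it.

Corollary 1 then becomes a test on a graph. Join two samples when their discs $B_i$ meet in $U$. A command is guaranteed exactly when it is a sampled value, lies on the image of an edge, or is wound around by the image of a cycle.

For example, suppose that four probes $u_0\pm he_j\in U$ return $v_0\pm\lambda he_j$, where $0<\lambda\le1$. For the command $v_0$, adjacent discs meet exactly when $\lambda\ge1/\sqrt2$. Hence $v_0$ is guaranteed if and only if $\lambda\ge1/\sqrt2$, although it is always the mean of the observed values.

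By Theorem 3, the number of samples needed to reduce the inconclusive area to a small $\nu$, for every $1$-Lipschitz CDM, lies between $\exp(c_U\nu^{-1/2})$ and $\exp(C_U\nu^{-1/2}\log(1/\nu))$.

## VI. Conclusion

We have characterized the commands that finitely many samples of a Lipschitz CDM guarantee to be viable. On boxes, deciding this property is PSPACE-complete, and takes polynomial time for a fixed number of inputs. On star-shaped sets with a positive Lipschitz gauge, the optimal worst-case inconclusive volume is $(\log n)^{-m/(m-1)+o(1)}$. We have not determined whether the $\log\log$ factor in Theorem 3.i can be removed.
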